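# Compatibility Under Arm Selection: Dimension-Free Inequalities for Additive Models on Decision Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of high-dimensional additive models rely on a compatibility condition, which prevents the components from cancelling one another. A bandit algorithm observes an arm only where it pulls that arm, and this selection makes even independent covariates dependent. We ask whether compatibility survives. With two arms it always does. If independent covariates are conditioned on an additive threshold event of probability $p$, the variance of every additive function lies between $p/e$ and $33\log(e/p)$ times the sum of its component variances. This holds in every dimension, for all marginal laws, and without smoothness. Both orders are optimal. With three arms compatibility can fail completely, and we prove a reverse Efron–Stein inequality on arbitrary sets that yields a one-dimensional sufficient condition. As an application, suppose that the usual arm-optimality and margin conditions hold conditionally on each single covariate. Then a greedy policy learns sparse additive rewards after a short warm start. For sparsity $s$, smoothness $m$, dimension $d$ and margin exponent one, its regret is $\tilde O(sT^{1/(2m+1)}+s\log d)$. The first term is unavoidable even with full feedback.

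## 1. Introduction

Many personalized decisions are made by scorecards. Each attribute of a customer or patient contributes some points, and the action with the highest total is taken. Such rules arise whenever rewards are modeled as additive functions. Wang, Zhang, and Zhang (2025) study this model in high dimensions. Their algorithm, SPARKLE, fits a doubly penalized estimator to each arm on its *sample support*, the set of covariates at which the arm may still be pulled.

The estimator needs a compatibility condition. That paper assumes the condition on the full covariate space and invokes it on the sample supports. It controls these supports through $\mathscr C$-regularity, a property of their coordinate projections. Yet selection works against compatibility. Among units accepted by a scorecard, low points on one attribute must be offset by high points on others. The components therefore tend to cancel, and projections cannot detect this. With many covariates, the effect might also accumulate.

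This paper asks how much compatibility arm selection can destroy.

### 1.1. Main Contributions

**1.1.1. Two Arms.** We show that the loss is controlled by the probability of the selected region alone (Theorem 1). The dimension, the marginal laws and the shape of the scores play no role. We determine the optimal order of the loss, and of the largest possible variance inflation.

**1.1.2. Three or More Arms.** Three quadratic rewards can produce a connected, $\mathscr C$-regular optimal region with compatibility constant zero (Proposition 2). We then prove a dimension-free inequality valid on every set, with an optimal exponent (Theorem 2). It involves only the overlaps between sections of the set along one coordinate at a time.

**1.1.3. Greedy Learning.** When no single covariate is decisive, a greedy policy has regret
$$\tilde O\Big(s^{\frac{1+\alpha}2}T^{1-\frac{m(1+\alpha)}{2m+1}}+(s\log d)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}\Big),$$
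where $\alpha$ is the margin exponent (Theorem 3). At $\alpha=1$ the horizon enters as $T^{1/(2m+1)}$, against $T^{2/(2m+1)}$ in the bound stated for SPARKLE. The two sets of assumptions are not comparable. Theorem 4 gives a matching lower bound in $(s,T)$ at $\alpha=1$.

### 1.2. Related Literature

Compatibility is a hypothesis in the theory of sparse additive regression (Meier et al. 2009, Tan and Zhang 2019). It can be verified for densities bounded away from zero and infinity on a product set (Stone 1985) and for Gaussian copulas (Guo and Zhang 2022). Dong and Ma (2023) show that additive models extrapolate under marginal overlap, given a Gaussian design or an eigenvalue bound for a discrete one. These results give no eigenvalue bound on decision regions.

In sparse linear bandits, compatibility is assumed on the optimal regions or arms (Bastani and Bayati 2020, Lee et al. 2025), or transferred through a symmetry of the covariate law (Oh et al. 2021). Greedy linear policies are rate optimal under covariate diversity (Bastani et al. 2021), and Slivkins et al. (2025) characterize the asymptotic success of greedy policies in structured bandits. The nonparametric algorithms of Hu et al. (2022), Flynn et al. (2025) and Wang et al. (2025) explore throughout the horizon.

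The closest inequalities are those of Fei and Ferreira Pinto (2025) for monotone subsets of the uniform Boolean cube. Their approximate FKG inequality gives a lower bound of order $p$ for *two* increasing summands. Their Poincaré inequality gives an upper bound of order $1/p$. Theorem 1 treats any number of arbitrary components on any product space, and reduces the upper bound for additive functions to order $\log(e/p)$.

We borrow several techniques. Induction over nested sections is used for the Poincaré inequality by Chang et al. (2025). Anti-concentration is used to bound variances on truncation sets by Daskalakis et al. (2018). Hard thresholding to an enlarged support follows Jain et al. (2014).

Throughout, $a\wedge b=\min(a,b)$, and $\tilde O$ hides powers of $\log T$. Section 2 sets up the problem, and Section 3 states the inequalities. Sections 4 and 5 give the algorithm and its regret, and Section 6 concludes. All proofs are in the e-companion.

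## 2. Problem Formulation

At time $t\le T$, a decision-maker observes $\mathbf x_t\in[0,1]^d$, drawn independently from a law $\mathsf P_X$. She pulls an arm $\pi_t\in\{1,\dots,K\}$ and receives $y_t=f^*_{\pi_t}(\mathbf x_t)+\varepsilon_t$. The regret $R_T$ is the expectation of $\sum_{t\le T}\big(\max_kf_k^*(\mathbf x_t)-f^*_{\pi_t}(\mathbf x_t)\big)$.

### 2.1. Additive Functions on a Selected Region

Let $X=(X_1,\dots,X_d)$ have independent coordinates with arbitrary laws, and let $X'$ be an independent copy. An *additive function* is $F=\sum_jf_j(X_j)$ with square-integrable components. We write $\|F\|^2=\mathbb EF^2$.

Let $A$ be a measurable set with $p=\mathbb P(X\in A)>0$. The symbols $\mathbb E_A$ and $\operatorname{Var}_A$ denote conditioning on $X\in A$. The *section* $A_j(u)$ is the set of values of $X_{-j}$ that, together with $X_j=u$, give a point of $A$. Define
$$w_j(u)=\mathbb P\big(X_{-j}\in A_j(u)\big),\qquad \gamma_j(u,v)=\mathbb P\big(X_{-j}\in A_j(u)\cap A_j(v)\big).$$
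We call $w_j$ the *marginal propensity* and $\gamma_j$ the *section overlap*. The *extrapolation constant* is
$$\kappa(A)=\inf\big\{\mathbb E[\mathbb I_AF^2]: F\text{ additive},\ \|F\|=1\big\}.$$
It measures how well an error on $A$ controls the error everywhere, and it increases with $A$.

### 2.2. Nested Regions

**Definition 1.** A set $A$ is *nested* if, for all $j,u,v$, one of $A_j(u)$ and $A_j(v)$ contains the other.

Every additive threshold set $\{\sum_jg_j(x_j)\ge0\}$ is nested, because its sections grow with $g_j(u)$. The same is true of its complement. Hence both decision regions of any two-armed additive rule are nested. Monotone sets are nested too, as are the decision regions for any number of arms that use disjoint sets of covariates.

## 3. Variance Inequalities Under Selection

### 3.1. Two Arms

For $p\in[0,1]$, let $\lambda(p)$ be the unique $\lambda\in[0,1]$ with $\lambda e^{1-\lambda}=p$. Then $\lambda(p)\ge p/e$ and $\lambda(1)=1$.

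**Theorem 1.** *If $A$ is nested and has probability $p$, then every additive function satisfies*
$$\lambda(p)\sum_{j=1}^d\operatorname{Var}_Af_j\ \le\ \operatorname{Var}_A\Big(\sum_{j=1}^df_j\Big)\ \le\ 33\log(e/p)\sum_{j=1}^d\operatorname{Var}_Af_j .$$

The set may have cusps and thin strips, and its marginal propensities may vanish. Both bounds are optimal up to universal factors.

**Proposition 1.** *Fix $p\in(0,1)$. The ratio $\operatorname{Var}_AF/\sum_j\operatorname{Var}_Af_j$ equals $1-\sqrt{1-p}\le p$ for some additive threshold set of probability $p$. It tends to $\log(e/p)$ along some sequence of such sets whose probabilities tend to $p$.*

Theorem 1 reduces questions about additive models on $A$ to questions about $d$ univariate laws.

**Corollary 1.** *Let $A$ be nested.*

*(i) (Compatibility.) Suppose $\mathsf P_X$ has a density between $p_{\min}$ and $p_{\max}$ on $[0,1]^d$. Then, under $\mathsf P_X(\cdot\mid A)$,*
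$$\operatorname{Var}F\ \ge\ \frac{p_{\min}\,\mathsf P_X(A)}{e\,p_{\max}^2\,|S|}\Big(\sum_{j\in S}\sqrt{\operatorname{Var}f_j}\Big)^2\quad\text{for every nonempty }S\subseteq\{1,\dots,d\}.$$

*(ii) (Extrapolation.) With $w_*=\min_j\operatorname{ess\,inf}w_j$, we have $p^2w_*/4\le\kappa(A)\le w_*$.*

*(iii) (Mean reward.) With $\chi=\sum_j\big(\mathbb E[p/w_j(X_j)]-1\big)$,*
$$1+\frac{\chi}{33\log(e/p)}\ \le\ \sup_{F\text{ additive}}\frac{(\mathbb EF)^2}{\mathbb E_AF^2}\ \le\ 1+\frac{e\chi}{p}.$$

Part (i) is the compatibility condition, with no cone restriction. Parts (ii) and (iii) concern data logged by a deterministic rule, where the usual overlap assumption fails at every point. They show that the marginal propensities take the place of the full propensity. The lower bound in (ii) passes to every superset of $A$. In particular, it applies to any two-armed sample support that contains the arm's optimal region.

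### 3.2. Three or More Arms

**Proposition 2.** *Let $X$ be uniform on $[0,1]^2$, and put $u=x_1-\frac12$ and $v=x_2-\frac12$. Consider the rewards*
$$f_1^*=0,\qquad f_2^*=u-u^2-v,\qquad f_3^*=v-v^2-u.$$
*The optimal region $A$ of arm 1 is connected, has positive area, and projects onto $[0,1]$ in each coordinate. Yet $\operatorname{Var}_AF/\sum_j\operatorname{Var}_Af_j$ has infimum zero over smooth additive functions.*

The region is pinched at $u=0$, so sections on opposite sides of that point do not overlap. Conversely, overlapping sections suffice in every dimension.

**Theorem 2.** *There is a universal $c>0$ such that, for every measurable $A$ and every additive $F$,*
$$\mathbb E[\mathbb I_AF^2]\ \ge\ c\sum_{j=1}^d\mathbb E\Big[\big(f_j(X_j)-f_j(X_j')\big)^2\,\gamma_j(X_j,X_j')^3\Big].$$
*The exponent $3$ cannot be lowered, even for optimal regions of three linear rewards.*

The Efron–Stein inequality bounds a variance from above by the effects of resampling single coordinates. Theorem 2 gives the reverse bound for additive functions, on any set.

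**Corollary 2.** *Let $X$ be uniform on $[0,1]^d$ and let $b\in(0,1]$. If $\gamma_j(u,v)\ge\gamma$ for all $j$ and all $|u-v|\le b$, then $\kappa(A)\ge c\gamma^4b^3$ for a universal $c>0$.*

## 4. Greedy Learning of Sparse Additive Rewards

From now on the reference vector $X$ is uniform on $[0,1]^d$. We split each additive function orthogonally into a constant, indexed by $0$, and $d$ mean-zero components. Fix $m>3/2$. Let $\mathcal B$ be the set of mean-zero functions on $[0,1]$ whose Sobolev $\mathcal W^m$ norm is at most $L$. This set is closed and convex in $L_2$, and its members are $L'$-Lipschitz for some $L'=L'(m,L)$.

### 4.1. Assumptions

**Assumption 1 (Model).** The density of $\mathsf P_X$ lies between $p_{\min}>0$ and $p_{\max}$ on $[0,1]^d$. The noise is i.i.d., centered, $\sigma$-sub-Gaussian and independent of the covariates. Each $f_k^*$ is a constant plus at most $s$ components from $\mathcal B$, and $\|f_k^*\|\le L$.

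**Assumption 2 (No Decisive Covariate).** There are $p^*,C_0>0$ and $\alpha\in(0,1]$ such that, for all $j$, $u$, $k\ne l$ and $\delta>0$,
$$\mathbb P\Big(f_k^*(X)>\max_{i\ne k}f_i^*(X)\,\Big|\,X_j=u\Big)\ge p^*,\qquad \mathbb P\big(0<|f_k^*(X)-f_l^*(X)|\le\delta\,\big|\,X_j=u\big)\le C_0\delta^\alpha .$$

These are conditional versions of Assumptions 7 and 8 of Wang et al. (2025). They hold, for example, when $f_1^*-f_2^*=x_1+x_2+x_3-3/2$. They exclude two-armed problems whose reward difference depends on only one or two covariates. We make no further assumption on the geometry of the optimal regions.

Below, constants may depend on $(K,m,L,\sigma,p_{\min},p_{\max},p^*,C_0,\alpha)$, but never on $(s,d,T)$. We take $T\ge2$.

### 4.2. Algorithm

The algorithm has three constant parameters $\rho,c_1\in(0,1]$ and $Q_0\in\mathbb N$. Let
$$r(n)^2=n^{-\frac{2m}{2m+1}}+n^{-1}\log(dT),$$
and define $n_0$ by $\sqrt s\,r(n_0)=c_1$. Set
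$$n_q=n_0(1+\rho/2)^q,\qquad r_q=r(n_q),\qquad D_q=\lceil r_q^{-1/m}\rceil,\qquad s'=s+\lceil4s/\rho^2\rceil .$$
Epoch $\mathcal T_q$ has $\tau_q=\lceil n_q\rceil$ rounds. Let $\Phi_q$ consist of the constant $1$ and the orthonormal Legendre polynomials of degrees $1,\dots,D_q$ in each coordinate. Let $\Pi_q$ be the orthogonal projection onto their span.

**Algorithm 1.** Start from $\hat f_{k,0}=0$. For $q=1,2,\dots$, until time $T$:

1. If $q\le Q_0$, pull arms uniformly at random during $\mathcal T_q$. Otherwise pull $\arg\max_k\hat f_{k,q-1}(\mathbf x_t)$, breaking ties by index.
2. For each arm $k$, take the gradient step
$$z=\Pi_q\hat f_{k,q-1}+\frac1{p_{\max}\tau_q}\sum_{\phi\in\Phi_q}\ \sum_{t\in\mathcal T_q:\,\pi_t=k}\big(y_t-\hat f_{k,q-1}(\mathbf x_t)\big)\phi(\mathbf x_t)\,\phi .$$
3. Keep the constant of $z$ and its $s'\wedge d$ components of largest norm. Project each of these components onto $\mathcal B$ in $L_2$. The result is $\hat f_{k,q}$.

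The work is linear in $d$. Randomization stops after $O(s^{1+1/(2m)}+s\log(dT))$ rounds.

## 5. Regret Analysis

### 5.1. Reward Function Estimation

Accurate estimates produce greedy regions from which the rewards can be extrapolated.

**Lemma 1.** *Under Assumptions 1 and 2, there are constants $\epsilon_*\in(0,1/2]$ and $\kappa_*>0$ with the following property. Suppose each $\hat f_k$ is a constant plus components from $\mathcal B$, and $\max_k\|\hat f_k-f_k^*\|\le\epsilon_*$. Then every greedy region $A$ has $\kappa(A)\ge\kappa_*$.*

On such regions the gradient step is a contraction, so accuracy persists. Let $E_q=\max_k\|\hat f_{k,q}-f_k^*\|$.

**Proposition 3.** *Under Assumptions 1 and 2, the constants $\rho,c_1,Q_0$ can be chosen so that the following holds for each completed epoch $q\ge Q_0$. With probability at least $1-1/T$, we have $E_q\le\epsilon_*\wedge C\sqrt s\,r_q$.*

### 5.2. Regret Upper Bound

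Margin arguments usually need an $L_\infty$ error bound. Here an $L_2$ bound is enough, because an additive error cannot concentrate near the decision boundary.

**Lemma 2.** *Under Assumption 2, let $\Delta=f_k^*-f_l^*$, and let $h$ be additive with $\|h\|\le\epsilon\le1$. Then*
$$\mathbb E\big[|\Delta|\,\mathbb I\{|\Delta|\le|h|\}\big]\le C\epsilon^{1+\alpha}\log^2(e/\epsilon).$$

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with the parameters of Proposition 3 satisfies*
$$R_T\le C\Big(s^{\frac{1+\alpha}2}T^{1-\frac{m(1+\alpha)}{2m+1}}+\big(s\log(dT)\big)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}\Big)\log^3T .$$

### 5.3. Regret Lower Bound

**Theorem 4.** *Let $K=2$, with uniform covariates and standard normal noise, and let $4\le s\le d\wedge T^{m/(2m+1)}$. Take $\alpha=1$, $p^*=1/32$, $C_0=2$, and $L$ large enough in terms of $m$. For every policy, some instance satisfying Assumptions 1 and 2 has $R_T\ge c\,sT^{1/(2m+1)}$, where $c>0$ depends only on $m$. This holds even if both rewards are revealed after each round.*

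Thus, on this class and for $\log d\le T^{1/(2m+1)}$, bandit feedback and greedy play together cost at most logarithmic factors.

## 6. Conclusion

Two-armed selection preserves compatibility up to a factor of the order of the selection probability. Three-armed selection can destroy it, and overlap between neighboring sections restores it. Because these bounds are dimension-free, they lead to a greedy policy whose dependence on sparsity is optimal at $\alpha=1$.

Some questions remain. As $p\to0$, the best lower constant in Theorem 1 lies between $p/e$ and $(1+o(1))p/2$, and we have not determined it. Our results need covariates that are independent up to a bounded density ratio. Finally, Theorem 4 does not cover $\alpha<1$ or the $\log d$ term.

# E-Companion: Technical Proofs

For a set $B$ and a function $g$, write
$$\mathsf V_B(g)=\min_{c}\mathbb E[\mathbb I_B(g-c)^2]=\mathbb P(B)\operatorname{Var}_Bg .$$
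If $B$ is null, then $\mathsf V_B(g)=0$, and we set $\mathbb E_Bg=0$.

## EC.1. Proof of Theorem 1

We begin with two lemmas, one for each bound.

**Lemma EC.1.** *If $B\subseteq B'$ have probabilities $b$ and $b'$, then*
$$bb'(\mathbb E_{B'}g-\mathbb E_Bg)^2\le(b'-b)\big(\mathsf V_{B'}(g)-\mathsf V_B(g)\big).$$

*Proof.* We may assume $0<b<b'$. Let $a=\mathbb E_{B'\setminus B}\,g-\mathbb E_Bg$. Then $\mathbb E_{B'}g-\mathbb E_Bg=a(b'-b)/b'$. The law of total variance gives $\mathsf V_{B'}(g)\ge\mathsf V_B(g)+a^2b(b'-b)/b'$. Eliminating $a$ proves the claim. ∎

**Lemma EC.2.** *Let $H=\sum_jh_j(X_j)$ and $W=\sum_j(h_j(X_j)-h_j(X_j'))^2$. For every set $B$ and every $\theta\in(0,1]$,*
$$\mathbb E\big[\mathbb I_B(X)(H-\mathbb EH)^2\big]\le4\log(1/\theta)\,\mathbb E[\mathbb I_B(X)W]+3\theta\,\mathbb EW .$$

*Proof.* We use classical self-normalization. Let $Z=H(X)-H(X')$. By Jensen's inequality, the left side is at most $\mathbb E[\mathbb I_B(X)Z^2]$. Given the absolute values of its summands, $Z$ is a Rademacher sum with variance $W$. Hence $Y=Z^2/(4W)$, read as $0$ when $W=0$, satisfies $\mathbb E[We^Y]\le\sqrt2\,\mathbb EW$. Multiply the inequality $Y\le\log(1/\theta)+\theta e^{Y-1}$ by $4W\mathbb I_B(X)$, take expectations, and use $4\sqrt2/e<3$. ∎

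**Lower bound.** We prove $\mathsf V_A(F)\ge\lambda(p)\sum_j\mathsf V_A(f_j)$ by induction on $d$. The cases $d=1$ and $p\in\{0,1\}$ are immediate, so assume $\lambda:=\lambda(p)\in(0,1)$.

Write $A_u=A_1(u)$, $p_u=w_1(u)$, $\lambda_u=\lambda(p_u)$ and $\mathsf V_u=\mathsf V_{A_u}$. Each $A_u$ is nested. Let $U=X_1$ and $U'=X_1'$. For a function $g$ of $X_{-1}$, put $\mu_u=\mathbb E_{A_u}g$. For any function $h$ of $X_1$, the law of total variance gives
$$\mathsf V_A(h+g)=\mathbb E\,\mathsf V_U(g)+\frac1{2p}\mathbb E\Big[p_Up_{U'}\big(h(U)-h(U')+\mu_U-\mu_{U'}\big)^2\Big].\tag{EC.1}$$
The sets $A_U$ and $A_{U'}$ are comparable, so Lemma EC.1 yields
$$\frac1{2p}\mathbb E\big[p_Up_{U'}(\mu_U-\mu_{U'})^2\big]\le\frac1{2p}\mathbb E\big[(p_U-p_{U'})(\mathsf V_U(g)-\mathsf V_{U'}(g))\big]=\mathbb E\Big[\Big(\frac{p_U}p-1\Big)\mathsf V_U(g)\Big].\tag{EC.2}$$

Let $y_u=\lambda p_u/p$. By the definition of $\lambda(\cdot)$, we have $y_u=\lambda_ue^{\lambda-\lambda_u}$. Taking $h=0$ and $g=f_j$ in (EC.1) and (EC.2) gives
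$$\lambda\mathsf V_A(f_j)\le\mathbb E[y_U\mathsf V_U(f_j)],\qquad j\ge2.\tag{EC.3}$$

Next take $h=f_1$ and $g=G:=\sum_{j\ge2}f_j$. Apply $(a+b)^2\ge\lambda a^2-\frac{\lambda}{1-\lambda}b^2$ in (EC.1), and then use (EC.2). This gives
$$\mathsf V_A(F)\ge\lambda\mathsf V_A(f_1)+\mathbb E\Big[\frac{1-y_U}{1-\lambda}\,\mathsf V_U(G)\Big].\tag{EC.4}$$
Since $e^x\ge1+x$,
$$1-y_u=e^{\lambda-\lambda_u}\big(e^{\lambda_u-\lambda}-\lambda_u\big)\ge e^{\lambda-\lambda_u}(1-\lambda).$$
The induction hypothesis gives $\mathsf V_u(G)\ge\lambda_u\sum_{j\ge2}\mathsf V_u(f_j)$. So the last term of (EC.4) is at least $\sum_{j\ge2}\mathbb E[y_U\mathsf V_U(f_j)]$. Now (EC.3) completes the induction.

**Upper bound.** Center the components so that $\mathbb E_Af_j=0$, and let $\ell=\log(1/p)$. Let $\Lambda_j=\{u:w_j(u)<p/e\}$. Split $f_j=g_j+h_j$, where $g_j=f_j\mathbb I_{\Lambda_j}$.

*The sets $\Lambda_j$ have small total mass.* Given $A$, the law of $X_j$ has density $w_j/p$ with respect to its original law. Its relative entropy is $\mathbb E\psi(w_j(X_j)/p)$, where $\psi(x)=x\log x-x+1\ge0$. Relative entropy to a product measure is superadditive, so these $d$ quantities sum to at most $\ell$. Since $\psi\ge1-2/e>1/4$ on $[0,1/e]$, we get $\sum_j\mathbb P(X_j\in\Lambda_j)\le4\ell$.

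*The functions $g_j$.* If $v\in\Lambda_i$ and $v'\notin\Lambda_i$, then $w_i(v)<w_i(v')$, so nestedness forces $A_i(v)\subseteq A_i(v')$. Hence, for $i\ne j$,
$$\mathbb P(X_i\in\Lambda_i\mid A,X_j)\le\mathbb P(X_i\in\Lambda_i).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_A\Big(\sum_jg_j\Big)^2\le\sum_j\mathbb E_A\Big[g_j^2\sum_i\mathbb I\{X_i\in\Lambda_i\}\Big]\le(1+4\ell)\sum_j\mathbb E_Ag_j^2 .$$

*The functions $h_j$.* Since $h_j$ vanishes on $\Lambda_j$, we have $\mathbb Eh_j^2\le e\,\mathbb E_Ah_j^2$. Let $\Sigma=\sum_j\mathbb E_Ah_j^2$. In the notation of Lemma EC.2, it follows that $\mathbb E[W\mid X\in A]\le(1+\sqrt e)^2\Sigma$ and $\mathbb EW\le2e\Sigma$. That lemma with $\theta=p$ gives
$$\operatorname{Var}_A\Big(\sum_jh_j\Big)\le(17+29\ell)\Sigma .$$

Finally, $\mathbb E_Ag_j^2+\mathbb E_Ah_j^2=\operatorname{Var}_Af_j$. The triangle and Cauchy–Schwarz inequalities give $\operatorname{Var}_AF\le(18+33\ell)\sum_j\operatorname{Var}_Af_j$. ∎

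## EC.2. Proof of Proposition 1

Let $X_1,X_2$ be Bernoulli with $\mathbb P(X_j=0)=a=\sqrt{1-p}$, and let $A=\{X_1+X_2\ge1\}$. Given $A$, the events $\{X_j=0\}$ are disjoint and each has probability $a/(1+a)$. Their correlation is $-a$, so $F=X_1+X_2$ has ratio $1-a$.

For the second claim, let $\ell=\log(1/p)$. Let $X_1,\dots,X_n$ be Bernoulli$(\ell/n)$ with sum $F$, and let $X_{n+1}$ be Bernoulli$(\epsilon)$. Take $A=\{nX_{n+1}\ge F\}$. Given $A$, we have $F=0$ if $X_{n+1}=0$, while $X_1,\dots,X_n$ keep their original law if $X_{n+1}=1$. As $\epsilon\to0$, the ratio tends to $\mathbb EF^2/\mathbb EF=1+\ell-\ell/n$, and $\mathbb P(A)\to(1-\ell/n)^n$. Now let $n\to\infty$. ∎

## EC.3. Proof of Corollary 1

(i) Under $\mathsf P_X$, each quantity $\mathsf V_A(g)$ lies between $p_{\min}$ and $p_{\max}$ times its value under the uniform law. The volume of $A$ is at least $\mathsf P_X(A)/p_{\max}$. Apply Theorem 1 to the uniform law, and then the Cauchy–Schwarz inequality over $S$.

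(ii) We have $\mathsf V_A(f_j)=\min_c\mathbb E[w_j(f_j-c)^2]\ge w_*\operatorname{Var}f_j$. Theorem 1 therefore gives $\operatorname{Var}_AF\ge(w_*/e)\operatorname{Var}F$. Also, $(\mathbb E_AF-\mathbb EF)^2\le\frac{1-p}p\operatorname{Var}F$, so $\|F-\mathbb E_AF\|^2\le\operatorname{Var}F/p$. For $w_*>0$, it follows that
$$\|F\|^2\le\Big(|\mathbb E_AF|+\sqrt{\tfrac{e}{pw_*}\operatorname{Var}_AF}\Big)^2\le\Big(1+\frac e{pw_*}\Big)\mathbb E_AF^2\le\frac4{p^2w_*}\mathbb E[\mathbb I_AF^2].$$
For the upper bound on $\kappa(A)$, test with $F=\mathbb I\{w_j(X_j)\le w_*+\epsilon\}$ for a minimizing $j$.

(iii) Optimizing over the constant term shows that the supremum equals $1+\sup_F(\mathbb EF-\mathbb E_AF)^2/\operatorname{Var}_AF$. For one component, the supremum of $(\mathbb Ef_j-\mathbb E_Af_j)^2/\operatorname{Var}_Af_j$ is the chi-square divergence $\mathbb E[p/w_j]-1$. Optimizing over the scales of the components gives
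$$\sup_F\frac{(\mathbb EF-\mathbb E_AF)^2}{\sum_j\operatorname{Var}_Af_j}=\chi .$$
Now apply both bounds of Theorem 1. ∎

## EC.4. Proof of Proposition 2

The region is $A=\{v\ge u-u^2,\ u\ge v-v^2\}$. It contains the diagonal, and a neighborhood of each diagonal point with $u\ne0$. The map $v\mapsto v-v^2$ is increasing on $[-\frac12,\frac12]$, so each vertical section is an interval that meets the diagonal. This proves the geometric claims.

On $A$, we have $u>0$ if and only if $v>0$. So $\mathbb I\{u>0\}-\mathbb I\{v>0\}$ vanishes on $A$, although both components have positive conditional variance. Approximating the indicators boundedly by smooth functions completes the proof. ∎

## EC.5. Proof of Theorem 2

We use the following case of the concentration-function inequality of Esseen (1968). There is a universal $C$ such that, for independent random signs $\xi_j$, reals $a_j,b$ and $t>0$,
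$$\mathbb P\Big(\Big|b+\sum_ja_j\xi_j\Big|\le t\Big)\le Ct\Big(\sum_ja_j^2\wedge t^2\Big)^{-1/2}.\tag{EC.5}$$

Define $X^\xi$ by $X_j^\xi=X_j$ if $\xi_j=1$ and $X_j^\xi=X_j'$ otherwise. Then $X^\xi$ has the law of $X$. Condition on $(X,X')$, so that
$$F(X^\xi)=b+\sum_ja_j\xi_j,\qquad a_j=\tfrac12\big(f_j(X_j)-f_j(X_j')\big).$$
Let $\mathcal U=\{\xi:X^\xi\in A\}$, $\beta=\mathbb P_\xi(\mathcal U)$ and $J=\mathbb E_\xi[\mathbb I_{\mathcal U}F(X^\xi)^2]$. Let $\beta_j\le\beta$ be the probability that $\xi$ lies in $\mathcal U$ both before and after its $j$th sign is flipped. We claim that
$$\sum_ja_j^2\beta_j^3\le8C^2J.\tag{EC.6}$$

Pair each $\xi$ with its $j$th flip. Since $(y+a_j)^2+(y-a_j)^2\ge2a_j^2$, we get $a_j^2\beta_j\le J$. This proves (EC.6) when $J=0$.

Otherwise set $t^2=2J/\beta$. Markov's inequality gives $\mathbb P_\xi(|F(X^\xi)|\le t)\ge\beta/2$. By (EC.5),
$$\sum_ja_j^2\wedge t^2\le4C^2t^2/\beta^2=8C^2J/\beta^3 .$$
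Moreover, $a_j^2\beta_j\le(a_j^2\beta)\wedge J\le\beta\,(a_j^2\wedge t^2)$. Multiplying by $\beta_j^2\le\beta^2$ and summing proves (EC.6).

Now take expectations in (EC.6). We have $\mathbb EJ=\mathbb E[\mathbb I_AF^2]$ and $\mathbb E[\beta_j\mid X_j,X_j']=\gamma_j(X_j,X_j')$. Jensen's inequality gives the result.

For optimality, let $X$ be uniform on the cube and $F=\sqrt{12/d}\,\sum_j(X_j-\frac12)$. The set $A=\{|F|\le t\}$ is the optimal region of the reward $t$ against the rewards $\pm F$. Fix $t\le1$ and let $d\to\infty$. By the central limit theorem, $\mathbb P(A)$ and all $\gamma_j(u,v)$ converge uniformly to $\mathbb P(|N(0,1)|\le t)$, which is of order $t$. The left side of the inequality is then $O(t^3)$. With exponent $a$, the right side is of order $t^a$. Letting $t\to0$ forces $a\ge3$. ∎

## EC.6. Proof of Corollary 2

Split $[0,1]$ into $N=\lceil2/b\rceil$ equal cells. Let $U,U'$ be independent and uniform. For $g\in L_2[0,1]$, put
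$$\mathcal E=\mathbb E\big[(g(U)-g(U'))^2\,\mathbb I\{|U-U'|\le b\}\big].$$
Let $a_{il}$ be the mean of $(g(U)-g(U'))^2$ given that $U$ and $U'$ lie in cells $i$ and $l$. Then $\sum_{|i-l|\le1}a_{il}\le N^2\mathcal E$. For $i<l$, telescoping through independent points of the intermediate cells gives $a_{il}\le N\sum_ka_{k,k+1}\le N^3\mathcal E$. Averaging over all pairs of cells yields $2\operatorname{Var}g\le N^3\mathcal E$.

Theorem 2 now gives $\mathbb E[\mathbb I_AF^2]\ge c\gamma^3b^3\operatorname{Var}F$. To control the mean, note that $p\ge\gamma$ and $p(\mathbb EF)^2\le2\mathbb E[\mathbb I_AF^2]+2\operatorname{Var}F$. ∎

## EC.7. Proof of Lemma 1

Define $\eta$ by $KC_0\eta^\alpha=p^*/2$. Fix $k,j,u$ and condition on $X_j=u$. By Assumption 2, arm $k$ beats every other arm by more than $\eta$ with probability at least $p^*/2$.

Let $h=\hat f_l-f_l^*$ for any arm $l$. Its component $h_j$ is $2L'$-Lipschitz and has a zero, so $\|h_j\|_\infty^3\le\int3h_j^2|h_j'|\le6L'\epsilon_*^2$. Hence
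$$\mathbb E[h^2\mid X_j=u]\le2\epsilon_*^2+2(6L'\epsilon_*^2)^{2/3}.$$
For a small enough constant $\epsilon_*$, Markov's inequality shows that all $K$ errors are at most $\eta/4$ in absolute value, with probability at least $1-p^*/4$.

So, with probability at least $p^*/4$, the estimated lead of arm $k$ exceeds $\eta/2$. The lead stays positive when $u$ moves by at most $b=1\wedge(\eta/4L')$. Thus the greedy region of arm $k$ has $\gamma_j(u,v)\ge p^*/4$ for $|u-v|\le b$, and Corollary 2 applies. ∎

## EC.8. Proof of Proposition 3

Take $\rho=(p_{\min}/p_{\max})(\kappa_*\wedge K^{-1})$. Condition on the history before epoch $q$. Suppose that
$$E_{q-1}\le L+1,\qquad\text{and}\qquad E_{q-1}\le\epsilon_*\ \text{ if }q>Q_0.\tag{EC.7}$$
Fix an arm $k$, and let $h=\hat f_{k,q-1}-f_k^*$.

*Step 1: The mean of the gradient step.* Define a self-adjoint operator $\mathsf H$ on additive functions by
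$$\langle g,\mathsf H\tilde g\rangle=p_{\max}^{-1}\,\mathbb E\big[\mathbb I\{\pi_t=k\}\,g(\mathbf x_t)\tilde g(\mathbf x_t)\big],\qquad t\in\mathcal T_q .$$
Its spectrum lies in $[\rho,1]$. This is immediate for $q\le Q_0$, and follows from Lemma 1 otherwise. We have
$$z-f_k^*=\Pi_q(I-\mathsf H)h-(I-\Pi_q)f_k^*+\zeta,$$
where $\zeta=z-\mathbb Ez$. The first term has norm at most $(1-\rho)\|h\|$. Legendre truncation at degree $D$ has $L_2$ error at most $CD^{-m}\|g\|_{\mathcal W^m}$ (Canuto and Quarteroni 1982). So the second term has norm at most $C\sqrt s\,r_q$.

*Step 2: The fluctuation.* Let $\phi$ be a unit-norm polynomial in $x_j$ of degree at most $D_q$. Then $\|\phi\|_\infty\le D_q+1$. The quantity $\langle\zeta,\phi\rangle$ is a centered average of $\tau_q$ independent copies of
$$Y=p_{\max}^{-1}\,\mathbb I\{\pi_t=k\}\big(\varepsilon_t-h(\mathbf x_t)\big)\phi(\mathbf x_t).$$
Under the uniform law and given $X_j$, the variable $h(X)$ is a bounded constant plus independent centered terms. These terms are bounded by $2L'$ and have total variance at most $(L+1)^2$. By Bernstein's inequality, $\varepsilon_t-h(X)$ is conditionally sub-exponential with constant norm. Therefore $\mathbb E|Y|^i\le i!\,C^i(D_q+1)^{i-2}$ for all integers $i\ge2$.

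Apply Bernstein's inequality to $Y$. Take a union bound over $k$, $j$ and a $1/2$-net of at most $5^{D_q+1}$ polynomials. With $a=D_q+\log(dT)$, we obtain with probability at least $1-T^{-2}$ that, for all arms,
$$\max_{0\le j\le d}\|\zeta_j\|\le C\Big(\sqrt{a/\tau_q}+D_q\,a/\tau_q\Big)\le C'r_q .$$
The last step uses $D_q\le2r_q^{-1/m}$. This implies $D_q\le2n_q^{1/(2m+1)}$, hence $a/\tau_q\le2r_q^2$, and also $D_qr_q\le2$.

*Step 3: Thresholding.* Let $S$ and $\hat S$ index the true and the kept components, each including $0$. Let $\bar S=S\cup\hat S$. If $S\not\subseteq\hat S$, then $\hat S\setminus S$ has at least $s'-s$ components, each at least as large as any dropped one. Thus, in all cases,
$$\|z_{S\setminus\hat S}\|^2\le\frac s{s'-s}\|z_{\hat S\setminus S}\|^2\le\frac{\rho^2}4\|(z-f_k^*)_{\bar S}\|^2 .$$
Hence $\|z_{\hat S}-f_k^*\|\le(1+\rho/2)\|(z-f_k^*)_{\bar S}\|$. Projecting components onto $\mathcal B$ does not increase the distance to $f_k^*$. Since $|\bar S|\le Cs$, Steps 1 and 2 give
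$$E_q\le(1-\rho/2)E_{q-1}+C_2\sqrt s\,r_q,$$
where $C_2$ does not depend on $c_1$ or $Q_0$.

*Step 4: Induction.* We have $E_0\le L$ and $r_{q-1}\le(1+\rho/4)r_q$. The recursion therefore yields
$$E_q\le(1-\rho/2)^qL+(4C_2/\rho)\sqrt s\,r_q .$$
Choose $c_1$ with $4C_2c_1/\rho\le\epsilon_*/2$, and $Q_0$ with $(1-\rho/2)^{Q_0}L\le\epsilon_*/2$. Then (EC.7) holds for the next epoch, and $E_q\le\epsilon_*$ for $q\ge Q_0$. Finally, $(1-\rho/2)^q\le r_q/r_0=\sqrt s\,r_q/c_1$. A union bound over at most $T$ epochs completes the proof. ∎

## EC.9. Proof of Lemma 2

The event $|\Delta|\le\epsilon$ contributes at most $C_0\epsilon^{1+\alpha}$. The event $|\Delta|>1$ contributes at most $\mathbb Eh^2\le\epsilon^2$.

Cover the remaining range by shells $\delta/2<|\Delta|\le\delta$, with $\delta=2^{-i}\in(\epsilon,1]$. Let $B=\{0<|\Delta|\le\delta\}$. On the shell, the integrand is at most $2h^2\mathbb I_B/\delta$.

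Apply Lemma EC.2 to $h$ with $\theta=\delta^\alpha$. Since $\mathbb P(B\mid X_j)\le C_0\delta^\alpha$ for every $j$, we have $\mathbb E[\mathbb I_BW]\le C_0\delta^\alpha\mathbb EW$, and $\mathbb EW=2\operatorname{Var}h\le2\epsilon^2$. Also, $\mathbb P(B)(\mathbb Eh)^2\le C_0\delta^\alpha\epsilon^2$. Thus
$$\mathbb E[\mathbb I_Bh^2]\le C\delta^\alpha\epsilon^2\log(e/\delta).$$
Because $\alpha\le1$, each of the $O(\log(e/\epsilon))$ shells contributes at most $C\epsilon^{1+\alpha}\log(e/\epsilon)$. ∎

## EC.10. Proof of Theorem 3

Given any history, one round has expected regret at most $2p_{\max}KL$. A warm-start round has $t\le Cn_0$, so $\sqrt s\,r(t)$ is bounded below by a constant. Its regret is therefore at most $C(\sqrt s\,r(t))^{1+\alpha}$.

Now let $t\in\mathcal T_q$ with $q>Q_0$. Then $t\le Cn_{q-1}$, so $r_{q-1}\le Cr(t)$. Suppose arm $l$ is pulled while arm $k$ is optimal. Then $0\le f_k^*-f_l^*\le|h|$ at $\mathbf x_t$, where $h$ is the difference of the two estimation errors.

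By Proposition 3, $\|h\|\le1\wedge C\sqrt s\,r(t)$ outside an event of probability $1/T$ that is determined by the past. Apply Lemma 2 to each pair of arms, and use the upper bound on the density. Since $r(t)\ge T^{-1/2}$,
$$R_T\le C+C\log^2T\sum_{t\le T}\Big(s\,t^{-\frac{2m}{2m+1}}+\frac{s\log(dT)}t\Big)^{\frac{1+\alpha}2}.$$
Evaluating the sum gives the stated bound. ∎

## EC.11. Proof of Theorem 4

We use Assouad's hypercube. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|\le1$. Let $M=\lceil T^{1/(2m+1)}\rceil$ and $\delta=M^{-m}/4$. For independent random signs $\omega_{ji}$, put $f_2^*=0$ and $f_1^*=Z+H$, where
$$Z=x_1+x_2+x_3-\tfrac32,\qquad H=\delta\sum_{j=4}^s\sum_{i=1}^M\omega_{ji}\,\varphi(Mx_j-i+1).$$

*Checking the assumptions.* We have $|H|\le s\delta\le1/4$. The components have bounded $\mathcal W^m$ norm by scaling, with interpolation when $m$ is not an integer. Given any one coordinate, each of the events $Z>1/4$ and $Z<-1/4$ has probability at least $1/32$. One of $x_1,x_2,x_3$ also remains uniform and independent of the other coordinates, which gives the margin condition with $C_0=2$.

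*Estimating the signs.* Give the policy all past rewards of both arms. Flipping one sign changes the law of the data by relative entropy at most $2T\delta^2/M\le1/8$. By Pinsker's inequality, every guess of that sign is wrong with probability at least $3/8$. So its expected posterior variance is at least $3/8$. Let $\bar H$ be the posterior mean of $H$ before round $t$. The bumps are orthogonal, and hence
$$\mathbb E\|H-\bar H\|^2\ge\tfrac38(s-3)\delta^2\|\varphi\|^2 .$$

*From estimation to regret.* The Bayes-optimal decision pulls arm 1 when $Z+\bar H>0$. It loses $|Z+H|$ when $Z$ lies between $-H$ and $-\bar H$. The variable $Z$ is independent of $(H,\bar H)$, and its density is at least $1/2$ on $[-\frac14,\frac14]$. Every policy therefore has Bayes regret at least $\mathbb E\|H-\bar H\|^2/4$ in each round. Summing over rounds gives a lower bound of order $sT\delta^2$, which is of order $sT^{1/(2m+1)}$. ∎
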